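# A short proof of convergence rates for the kNN local linear estimators of a functional conditional density with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almanjahie, Alahmari and Laksaci stated almost complete convergence rates for two k nearest neighbors local linear estimators of a conditional density, with a functional regressor and responses missing at random. We treat both estimators by one short argument, whose only outside ingredient is Bernstein's inequality. The printed statements need corrections, as four counterexamples show. Assume that the probability of a small interval around the target response is comparable to its length. For semi-metric regressors we then obtain the announced rate, provided that the small ball function is doubling or the kernel is positive at the end of its support. For Hilbertian regressors we obtain a bound with an explicit design factor. It gives the announced rate under a nondegeneracy condition on the design and a decay condition on the slope, neither of which can be omitted.

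**Mathematics Subject Classification (2020).** 62G07, 62G20, 62R10

**Keywords.** functional data, conditional density, local linear method, k nearest neighbors, missing at random, almost complete convergence

## 1. Introduction

The conditional density describes how a scalar response depends on a curve, and it underlies prediction by modes and by regions. Its local linear estimator with k nearest neighbors (kNN) smoothing is easy to compute. It is harder to analyze, since it involves signed weights, a random matrix inverse and two random bandwidths.

Local linear regression for functional data goes back to Baíllo and Grané [2] and Barrientos-Marin et al. [3]. Demongeot et al. [8] carried it over to the conditional density. The kNN version is due to Chikr Elmezouar et al. [7], and Rachdi et al. [15] considered the conditional distribution with missing data. Almanjahie et al. [1] then stated rates for the conditional density with responses missing at random (MAR), for Hilbertian regressors (their Theorem 1) and semi-metric regressors (their Theorem 2).

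The argument of [1] treats the two cases separately. It estimates five families of sums at deterministic bandwidths, one of them by citing [7], and refers to Burba et al. [5] and to [15] for the passage to random bandwidths. The bracketing device of [5] relies on monotonicity in the bandwidth, which local linear weights lack. Another route is uniformity in the bandwidth [9, 13]. It requires entropy conditions on the kernels, whereas the response kernel in [1] is only continuous.

Our proof rests on two observations.

* A kNN bandwidth is one of the $n$ sample distances. Conditioning on each observation in turn makes the bandwidth deterministic, at the price of a harmless union bound over $n$ events.
* Given the regressors and the missingness indicators, the local linear weights are constants. By MAR, the responses remain independent with the same conditional densities.

The first observation gives one inequality, which controls both bandwidths, the design matrix and the estimator. No bracketing, covariance calculation or empirical process theory is needed.

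Both observations have antecedents. Conditioning on a neighbor is familiar in kNN theory; see Chaudhuri and Dasgupta [6]. The reproducing property of local linear weights is classical [16, Section 1.6]. For functional regression with deterministic bandwidths, Ferraty and Nagy [10] and Jirak et al. [12] also condition on the design. Our truncation term is of the kind found in their work, and an eigenvalue restriction already appears in [10].

We stress that Theorem 1 of [1] is false as printed, so we prove a corrected form. Both theorems need a condition on the marginal law of the response, which [1] uses tacitly. With it, we obtain the semi-metric rate, except when the kernel vanishes at $1$ and the small ball function is not doubling. In that case the rate can fail. The Hilbertian rate needs two further conditions, on the design and on the slope. Without them we still obtain an explicit bound.

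Section 2 fixes the framework, and Section 3 contains the estimators and the theorems. Section 4 gives the counterexamples and Section 5 concludes. The lemmas are proved in the appendix.

## 2. The functional framework with missing responses

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)\in\mathcal F\times\mathbb R\times\{0,1\}$, where $(\mathcal F,d)$ is a semi-metric space and $\delta=1$ when $Y$ is observed. Write $\varphi(\cdot|u)$ for the density of $Y$ given $X=u$. Fix $x\in\mathcal F$ and $y\in\mathbb R$, with neighborhoods $\mathcal N_x$ and $\mathcal N_y$.

A statement holds *almost completely* (a.co.) if the probabilities that it fails are summable in $n$. The letters $C,C'$ denote positive deterministic constants, independent of $n$, which may change from line to line. We write $\Delta_n=O_{a.co.}(u_n)$ if $|\Delta_n|\le Cu_n$ a.co., where $u_n$ may be random. We write $\Delta_n=o_{a.co.}(u_n)$ if this holds for every $C$.

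As in [1], the small ball function $\phi_x(t)=\mathbb P(d(x,X)\le t)$ is invertible. By this we mean that it is continuous and increases strictly from $\phi_x(0)=0$ until it reaches $1$. For some $0<c<1<c^*$,

$$\lim_{t\to0}\frac{\phi_x(ct)}{\phi_x(t)}<1<\lim_{t\to0}\frac{\phi_x(c^*t)}{\phi_x(t)}. \tag{2.1}$$

We allow the second limit to be infinite, and call $\phi_x$ *doubling* when it is finite. The MAR assumption is

$$\mathbb P(\delta=1|X,Y)=P(X),\quad\text{with } P \text{ continuous and positive on }\mathcal N_x. \tag{2.2}$$

The kernel $K\ge0$ vanishes outside $[0,1]$. On $[0,1]$ its derivative lies between two negative constants. The kernel $H$ is continuous and compactly supported, with $\int H=1$. The numbers of neighbors $k=o(n)$ and $l=o(n)$ satisfy

$$\varepsilon_n:=\sqrt{\frac{n\log n}{lk}}\longrightarrow0. \tag{2.3}$$

The bandwidth $h$ is the $k$th smallest of the distances $d_i=d(x,X_i)$, and $\ell$ is the $l$th smallest of the $|Y_i-y|$. We put $r_n=\phi_x^{-1}(k/n)$.

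In [1, (3.8)], $\ell$ is placed between two multiples of $l/n$. This presupposes

$$C't\le\psi(t):=\mathbb P(|Y-y|\le t)\le Ct\quad\text{for small }t>0. \tag{2.4}$$

Condition (2.4) holds when the marginal density of $Y$ is continuous and positive at $y$. All assumptions of this section are in force in Section 3.

## 3. The kNN local linear estimators of the conditional density

Both estimators come from a map $z:\mathcal F\to\mathbb R^p$ with $\|z(u)\|\le Cd(x,u)$, where $z$ and $p$ may depend on $n$. One regresses $\ell^{-1}H((y-Y_i)/\ell)$ on $z(X_i)$, with weights $\delta_iK(d_i/h)$, and keeps the intercept. Rescaling $z$ does not change the intercept. So let $Z_t(u)=(1,z(u)^\top/t)^\top$, let $e_1$ be the first basis vector of $\mathbb R^{p+1}$, and set

$$G=\sum_{i=1}^n\delta_iK(d_i/h)Z_h(X_i)Z_h(X_i)^\top,\qquad w_i=\delta_iK(d_i/h)\,e_1^\top G^{-1}Z_h(X_i).$$

The estimator is

$$\varphi_n(y|x)=\frac1\ell\sum_{i=1}^nw_iH\Big(\frac{y-Y_i}{\ell}\Big). \tag{3.1}$$

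The weights vanish outside $I=\{i:d_i\le h\}$, which almost surely has $k$ elements. Define the observable *design factor* $\Lambda_n=k\max_i|w_i|$. Since $\sum_iw_iZ_h(X_i)^\top=e_1^\top G^{-1}G=e_1^\top$, we have

$$\sum_iw_i=1,\qquad\sum_iw_iz(X_i)=0,\qquad\sum_i|w_i|\le\Lambda_n. \tag{3.2}$$

If $G$ is singular, we set $\varphi_n=0$ and $\Lambda_n=\infty$, so that bounds involving $\Lambda_n$ hold trivially. The normalized population version of $G$ is

$$S(t)=\mathbb E\big[P(X)K(d(x,X)/t)Z_t(X)Z_t(X)^\top\ \big|\ d(x,X)\le t\big].$$

Its trace is at most $C$. Norms are Euclidean for vectors and operator norms for matrices.

### 3.1. Hilbertian regressors

Let $\mathcal F$ be a Hilbert space with orthonormal basis $(v_j)$, and let $c_{ij}=\langle X_i-x,v_j\rangle$. For $p=J=J_n$ and $z(u)=(\langle u-x,v_j\rangle)_{j\le J}$, formula (3.1) is the estimator [1, (3.2)]. Assume that, for some $\gamma,\nu>0$ and a continuous linear form $b$,

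$$|\varphi(s|u)-\varphi(y|u)|\le C|s-y|^\gamma\qquad(u\in\mathcal N_x,\ s\in\mathcal N_y), \tag{3.3}$$

$$\varphi(y|u)=\varphi(y|x)+b(u-x)+O(\|u-x\|^2)\qquad(u\to x), \tag{3.4}$$

$$\frac1k\sum_{i\in I}\sum_{j>J}c_{ij}^2=O_{a.co.}(J^{-\nu}). \tag{3.5}$$

These correspond to conditions (2.3), (3.1) and (3.3) of [1]. The Hölder condition is printed there only at $u=x$, a point of probability zero, but it is used near $x$ in the proof of Lemma 2 there. We read the tail condition as applying to the curves that enter the estimator; see also Remark 2.

Put $b_j=b(v_j)$ and $B_J=(\sum_{j>J}b_j^2)^{1/2}$. Our design condition is

$$\|S(h)^{-1}e_1\|=O_{a.co.}(1),\qquad\|S(h)^{-1}\|=o_{a.co.}\big(\sqrt{k/\log n}\big). \tag{3.6}$$

**Theorem 1.** Assume the conditions of Section 2 and (3.3)–(3.5).

(a) For any sequence $J$,

$$|\varphi_n(y|x)-\varphi(y|x)|=O_{a.co.}\Big(\Lambda_n\Big[B_JJ^{-\nu/2}+\Big(\frac ln\Big)^\gamma+r_n^2+\varepsilon_n\Big]\Big).$$

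(b) Condition (3.6) implies $\Lambda_n=O_{a.co.}(1)$. Whenever $\Lambda_n=O_{a.co.}(1)$ and $B_J^2=O(J^{-\nu})$, the rate announced in [1] holds:

$$|\varphi_n(y|x)-\varphi(y|x)|=O_{a.co.}\Bigg(J^{-\nu}+\Big(\frac ln\Big)^\gamma+\phi_x^{-1}\Big(\frac kn\Big)^2+\sqrt{\frac{n\log n}{lk}}\Bigg). \tag{3.7}$$

**Proof.** We use one inequality and three applications of it. Lemmas 2–4 hold for any $\mathcal F$ and $z$ as at the start of this section.

**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be independent, with $n\ge2$. Let $t_j>0$ be a function of $\xi_j$, and let $T$ be any random variable with $T\in\{t_1,\dots,t_n\}$. For jointly measurable functions $f_i$ with $|f_i|\le1$, put

$$\mu(t)=\sum_i\mathbb Ef_i(t,\xi_i),\qquad V(t)=\sum_i\mathbb Ef_i(t,\xi_i)^2.$$

Then, with probability at least $1-2n^{-4}$,

$$\Big|\sum_if_i(T,\xi_i)-\mu(T)\Big|\le\sqrt{10V(T)\log n}+10\log n.$$

**Lemma 2.** Almost completely, $k/2\le n\phi_x(h)\le2k$ and $l/2\le n\psi(\ell)\le2l$. Consequently, $h\le Cr_n$ and $C'l/n\le\ell\le Cl/n$ a.co.

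**Lemma 3.** If (3.3) holds and $\varphi(y|\cdot)$ is bounded near $x$, then

$$\varphi_n(y|x)-\sum_iw_i\varphi(y|X_i)=O_{a.co.}\big(\Lambda_n[(l/n)^\gamma+\varepsilon_n]\big).$$

**Lemma 4.** Under (3.6), $G$ is invertible a.co. and $\Lambda_n=O_{a.co.}(1)$.

To prove the theorem, apply (3.4) to each $X_i$ with $i\in I$, and sum against $w_i$. By (3.2), the constant is reproduced and the first $J$ coordinates cancel. Hence, a.co.,

$$\Big|\sum_iw_i\varphi(y|X_i)-\varphi(y|x)\Big|\le\frac{\Lambda_n}k\sum_{i\in I}\Big(\Big|\sum_{j>J}b_jc_{ij}\Big|+Ch^2\Big)\le C\Lambda_n\big(B_JJ^{-\nu/2}+r_n^2\big). \tag{3.8}$$

The last step uses the Cauchy–Schwarz inequality, (3.5) and Lemma 2. Adding Lemma 3 gives (a), and Lemma 4 then gives (b). ∎

**Remark 1.** Corollary 1 of [1] treats the first row of the inverse normalized design matrix as bounded, without proof. That property implies $\Lambda_n=O_{a.co.}(1)$. Here it is derived from (3.6), which does not involve the responses. By Lemma 2, it suffices to check (3.6) uniformly over the deterministic radii $t$ with $k/2\le n\phi_x(t)\le2k$. Its second half limits the growth of $J$. Given invertibility, its first half holds for instance if $X-x$ is symmetric, $P$ is constant near $x$ and $K(1)>0$. In that case $S(t)$ is block diagonal, with first entry bounded below.

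**Remark 2.** Suppose that $J_n$ is nondecreasing and $J_{2n}\le AJ_n$. Then (3.5) can be replaced by the same bound for a single curve, namely $\sum_n\pi_n(\tau)<\infty$ for some $\tau$, where $\pi_n(\tau)=\mathbb P(\sum_{j>J_n}c_{1j}^2>\tau J_n^{-\nu})$. Indeed, $\pi_n(A^\nu\tau)\le\pi_m(\tau)$ for $n/2\le m\le n$, so $n\pi_n(A^\nu\tau)\to0$. The probability that more than $\log n$ curves exceed the threshold $A^\nu\tau J^{-\nu}$ is eventually at most $(n\pi_n(A^\nu\tau))^{\log n}$, which is summable. These curves add at most $C\Lambda_n\log n/k\le C\Lambda_n\varepsilon_n$ to (3.8).

### 3.2. Semi-metric regressors

Now take $p=1$ and $z(u)=\beta(u)$, where $\beta(u)$ abbreviates the locating function $\beta(u,x)$ of [1] and

$$C_1d(x,u)\le|\beta(u)|\le C_2d(x,u),\qquad C_1,C_2>0. \tag{3.9}$$

Then (3.1) is the estimator [1, (3.11)]. Let $B(x,t)$ be the closed ball and $P_X$ the law of $X$. Conditions (2.4) and (3.12) of [1] read

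$$|\varphi(s|u)-\varphi(s'|u')|\le C\big(d(u,u')^{\gamma_1}+|s-s'|^{\gamma_2}\big)\qquad(u,u'\in\mathcal N_x,\ s,s'\in\mathcal N_y), \tag{3.10}$$

$$r_n\int_{B(x,h)}\beta\,dP_X=o_{a.co.}\Big(\int_{B(x,h)}\beta^2\,dP_X\Big). \tag{3.11}$$

**Theorem 2.** Assume the conditions of Section 2, (3.9) and (3.10). Suppose that either

(i) $\phi_x$ is doubling, or

(ii) $K(1)>0$ and (3.11) holds.

Then

$$|\varphi_n(y|x)-\varphi(y|x)|=O_{a.co.}\Bigg(\phi_x^{-1}\Big(\frac kn\Big)^{\gamma_1}+\Big(\frac ln\Big)^{\gamma_2}+\sqrt{\frac{n\log n}{lk}}\Bigg). \tag{3.12}$$

The statement in [1] has $(k/n)^{\gamma_2}$ and $\ell k$. Its Lemma 6 and its appendix show that $(l/n)^{\gamma_2}$ and $lk$ are meant. If the limits in (2.1) are understood to be finite, then (i) always applies and (3.11) is superfluous. The two cases parallel the two types of kernel in [11]; see also [14].

**Proof.** Here the design condition is a consequence of the assumptions.

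**Lemma 5.** Under the conditions of Theorem 2, $\|S(h)^{-1}\|=O_{a.co.}(1)$.

Since $\log n=o(k)$ by (2.3), condition (3.6) holds, and Lemma 4 gives $\Lambda_n=O_{a.co.}(1)$. By (3.2), (3.10) and Lemma 2,

$$\Big|\sum_iw_i\varphi(y|X_i)-\varphi(y|x)\Big|\le C\Lambda_nh^{\gamma_1}\le Cr_n^{\gamma_1}\quad\text{a.co.}$$

Lemma 3 with $\gamma=\gamma_2$ completes the proof. ∎

## 4. The role of the added conditions

This section is not used in the proofs. Each example satisfies the printed hypotheses of the relevant theorem of [1] and all but one of the added conditions. Throughout, $x=0$, $y=0$, $\delta\equiv1$, $H(s)=\max(0,2-|4s-2|)$, and $U$ is uniform on $(0,1]$.

### 4.1. Large weights

Let $Y$ be uniform on $[-1,1]$ and independent of $X$, so that $\varphi(y|x)=1/2$. We claim that

$$\mathbb P\big(|\varphi_n(y|x)-\tfrac12|\ge\tfrac16\big)\ge\frac{l-1}{4n}\,\mathbb P\big(G\text{ is invertible and }\max_i|w_i|\ge\tfrac13\big). \tag{4.1}$$

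Given the regressors, choose $i$ with $|w_i|\ge1/3$. The event $1/4\le|Y_i|/\ell\le3/4$ has probability $(l-1)/(2n)$. Changing the sign of $Y_i$ preserves this event, the bandwidth $\ell\le1$ and the law of the sample. On the event it moves the estimator by at least $1/3$, so one of the two signs gives an error of at least $1/6$. This proves (4.1).

Take any $k,l$ as in Section 2. Choose integers $n_0=1$ and $n_m>2n_{m-1}$ such that $k\le n/(2n_{m-1})$ for all $n\ge n_m$. Put $a_m=1/n_m$. Since $k\to\infty$, we have $a_m/a_{m-1}\to0$. For $n$ in the block $[n_m,2n_m]$ we have $ka_m\le1$, and Lemma 2 gives $\phi_x(h)\le a_{m-1}$ with probability tending to one. If the last probability in (4.1) is bounded below on these blocks, the left side is not summable. Almost complete consistency then fails.

**Example 1 (the design condition in Theorem 1).** Let $J\to\infty$ at any speed, with $J\le k-2$. Put $g(u)=a_m(1+a_mu)/2$ for $a_m<u\le a_{m-1}$. Let $W=\sum_{j\ge2}2^{-j}W_jv_j$, where the $W_j$ are uniform on $[1,2]$ and independent of each other and of $U$. Set

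$$X=g(U)v_1+\sqrt{U^2-g(U)^2}\;W/\|W\|.$$

Then $\phi_x(t)=t$, $b=0$, and (3.5) holds for every $\nu$. The matrix $G$ is almost surely invertible. Indeed, given the $U_i$, the design matrix of the $k-1$ inner neighbors has two linearly independent first columns, and its other entries have a joint density.

On the $m$th block, all $U_i$ exceed $a_m$ with probability at least $1/16$. If also $h\le a_{m-1}$, then (3.2) gives

$$1=\sum_iw_i\Big(1-\frac{2c_{i1}}{a_m}\Big)=-a_m\sum_iw_iU_i\le ka_m\max_i|w_i|\le\max_i|w_i|.$$

Hence (3.7) fails, however slowly $J$ grows.

**Example 2 (the alternative in Theorem 2).** Take $\mathcal F=\mathbb R$, $\beta(u)=u$ and $K(s)=1-s$ on $[0,1]$. Let $X$ be symmetric, with a positive density on $[-1/2,1/2]$, such that for $m\ge1$

$$\phi_x(2^{-m})=a_{m-1},\qquad\mathbb P\big(2^{-m-1}<|X|\le(1-a_m^2)2^{-m}\big)\le a_m^2.$$

Then (3.11) holds by symmetry. Condition (2.1) holds with $c=1/4$ and $c^*=4$, the limits being $0$ and $\infty$.

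On the $m$th block, with probability bounded below, exactly two points satisfy $|X_i|\le2^{-m-1}$, and they have opposite signs. With probability tending to one, we also have $h\le2^{-m}$, no $|X_i|$ lies in $(2^{-m-1},(1-a_m^2)2^{-m}]$, and none is below $(1-a_{m+1}^2)2^{-m-1}$. The two points then satisfy $X_i/h\to\pm1/2$, while the other kernel values sum to at most $ka_m^2\to0$. Thus $G\to\operatorname{diag}(1,1/4)$ and the two weights tend to $1/2$. Hence (3.12) fails.

### 4.2. Large bias

**Example 3 (the slope condition in Theorem 1).** Let $N(U)=\lceil U^{-1/2}\rceil$. With probability $1/2$, put $X=Uv_{N(U)}$. Otherwise put $X=\pm Uv_j$, with the sign and $j\le N(U)$ chosen uniformly. Then $\phi_x(t)=t$. A nonzero coordinate beyond $J$ forces $U<J^{-2}$, so (3.5) holds with $\nu=4$.

Take $J=\lceil\log n\rceil$, $k=\lfloor n/(4J^2)\rfloor$ and $l=\lfloor\sqrt n\rfloor$. For $k/2\le nt\le2k$, the inequality $U\le t$ implies $N(U)>J$. So $S(t)$ is diagonal. Its first entry is $\int K$, and the others equal

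$$\int_0^1\frac{s^2K(s)}{2N(st)}\,ds\ge\frac{C'}J.$$

Thus (3.6) holds.

Let $b_j=1/j$, and let $\varphi(s|u)=(1+b(u)\cos\pi s)/2$ on $[-1,1]$ whenever $|b(u)|\le1$. Put $R(u)=\sum_{j>J}\langle u,v_j\rangle/j$. If $R(X_i)\ne0$, then $z(X_i)=0$. Therefore

$$\sum_iw_i\varphi(0|X_i)-\frac12=\frac12\,(G^{-1})_{11}\sum_iK(U_i/h)R(X_i),\qquad(G^{-1})_{11}\ge\frac1{G_{11}}\ge\frac1{kK(0)}.$$

Apply Lemma 1 to $f(t,X)=JK(U/t)R(X)/(tK(0))$. The symmetric part of the law contributes zero to the mean, so for the radii above

$$\mu(t)=\frac{ntJ}{2K(0)}\int_0^1\frac{sK(s)}{N(st)}\,ds\ge C'k,\qquad V(t)\le2k.$$

The bias is therefore at least $C'h/J$ a.co., and $h$ is of order $J^{-2}$. By Lemmas 3 and 4, the error is at least $C'J^{-3}$ a.co., whereas (3.7) would give $O_{a.co.}(J^{-4})$.

**Example 4 (condition (2.4)).** Take $J=\lceil n^{1/20}\rceil$ and $k=l=\lfloor n/(4J^2)\rfloor$. For Theorem 1, use the regressor of Example 3. For Theorem 2, let $X$ be uniform on $[-1,1]$ and $\beta(u)=u$. In both cases $\Lambda_n=O_{a.co.}(1)$.

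Let $Y$ be independent of $X$, with density $|s|$ on $[-1,1]$. Then $\psi(t)=t^2$, so $\ell$ is of order $n^{-1/20}$ by the first part of Lemma 2. Since $\mathbb E[t^{-1}H(-Y/t)]=t/2$, the proof of Lemma 3 gives

$$\varphi_n(0|0)=\ell/2+O_{a.co.}\big(\sqrt{\log n/(k\ell)}\big).$$

As $\varphi(0|0)=0$, the error is of order $n^{-1/20}$. With Hölder exponents equal to $1$, both (3.7) and (3.12) would give $O_{a.co.}(n^{-1/10})$.

## 5. Conclusion and prospects

Under the corrected hypotheses, both rates of [1] follow from the identities (3.2) and Bernstein's inequality at a bandwidth chosen among the sample distances. The proof uses only that $H$ is bounded and compactly supported with integral one. Lemma 3 also applies to any rule that selects $\ell$ among the $|Y_j-y|$ and makes it a.co. of order $l/n$. This includes such rules based on the observed responses alone. Dependent data and uniformity in $x$ are not covered here and would need further arguments.

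## Appendix

We use Bernstein's inequality [4, Section 2.8] in the following form. If the $\eta_i$ are independent and centered, with $|\eta_i|\le M$ and $\sum_i\mathbb E\eta_i^2\le V$, then for $s>0$

$$\mathbb P\Big(\Big|\sum_i\eta_i\Big|>\sqrt{2Vs}+\tfrac23Ms\Big)\le2e^{-s}.$$

**Proof of Lemma 1.** Fix $j$ and condition on $\xi_j$. Then $t_j$ is a constant, and the $\xi_i$ with $i\ne j$ remain independent with unchanged laws. Apply Bernstein's inequality to their centered terms, with $M=2$, $V=V(t_j)$ and $s=5\log n$. The term $i=j$ adds at most $2\le\frac{10}3\log n$. So the stated inequality holds at $t_j$ outside an event of probability at most $2n^{-5}$. By a union bound, with probability at least $1-2n^{-4}$ it holds at all of $t_1,\dots,t_n$, and hence at $T$. ∎

**Proof of Lemma 2.** Apply Lemma 1 with $f_i=\mathbf 1\{d_i\le t\}$ and $T=h$. The sum equals $k$, and $\mu(t)=V(t)=n\phi_x(t)$. Thus, a.co.,

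$$|k-n\phi_x(h)|\le\sqrt{10n\phi_x(h)\log n}+10\log n\le\tfrac14n\phi_x(h)+20\log n.$$

By (2.3), $\log n=o(k)$ and $\log n=o(l)$. This gives $k/2\le n\phi_x(h)\le2k$, and the same argument gives $l/2\le n\psi(\ell)\le2l$. In particular $h$ and $\ell$ tend to zero a.co., and (2.4) yields the bounds on $\ell$.

By (2.1), there is $q\in(0,1)$ with $\phi_x(ct)\le q\phi_x(t)$ for small $t$. Fix an integer $a$ with $q^a\le1/2$. Then $\phi_x(c^ah)\le k/n$ a.co., that is, $h\le c^{-a}r_n$. ∎

**Proof of Lemma 3.** Fix a small $t_0>0$. Condition on $(X_i,\delta_i)_{i\le n}$, with $G$ invertible and $h\le t_0$. The weights and $\Lambda_n$ are now constants. By (2.2), the $Y_i$ are independent with densities $\varphi(\cdot|X_i)$. For $i\in I$ and $t\le t_0$, the hypotheses give

$$\mathbb EH\Big(\frac{y-Y_i}t\Big)=t\int H(s)\varphi(y-ts|X_i)\,ds=t\varphi(y|X_i)+O(t^{1+\gamma}),\qquad\mathbb EH^2\Big(\frac{y-Y_i}t\Big)\le Ct,$$

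with deterministic constants. Apply Lemma 1 conditionally, with $T=\ell$ and

$$f_i(t,Y_i)=\frac{kw_i}{\Lambda_n\|H\|_\infty}H\Big(\frac{y-Y_i}t\Big).$$

Here $|f_i|\le1$, and $V(t)\le Ckt$ for $t\le t_0$. Multiply the resulting inequality by $\Lambda_n\|H\|_\infty/(k\ell)$. Outside an event of conditional probability at most $2n^{-4}$, the inequality $\ell\le t_0$ then implies

$$\Big|\varphi_n(y|x)-\sum_iw_i\varphi(y|X_i)\Big|\le C\Lambda_n\Bigg(\ell^\gamma+\sqrt{\frac{\log n}{k\ell}}+\frac{\log n}{k\ell}\Bigg).$$

Now integrate over the conditioning. By Lemma 2, almost completely $h,\ell\le t_0$, $\ell\le Cl/n$ and $\log n/(k\ell)\le C\varepsilon_n^2$. Since $\varepsilon_n\to0$, the lemma follows. ∎

**Proof of Lemma 4.** Since $\operatorname{tr}S(h)\le C$, we have $p+1\le C\|S(h)^{-1}\|$. By (3.6), $p+1\le n$ for large $n$.

The entries of $\delta K(d(x,X)/t)Z_t(X)Z_t(X)^\top$ are bounded by a constant, and their squares sum to at most $C\,\mathbf 1\{d(x,X)\le t\}$. Divide by that constant and apply Lemma 1 with $T=h$ to each entry. The total failure probability is at most $2n^{-2}$. Summing the squared bounds and using Lemma 2, we obtain

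$$\|G-n\phi_x(h)S(h)\|\le C\big(\sqrt{k\log n}+(p+1)\log n\big)\quad\text{a.co.}$$

Write $G=n\phi_x(h)S(h)(\mathrm{Id}+E)$ and $\theta_n=\|S(h)^{-1}\|\sqrt{\log n/k}$. By the last display and (3.6), $\|E\|\le C(\theta_n+\theta_n^2)\le1/2$ a.co. Hence $G$ is invertible and

$$\|G^{-1}e_1\|\le\frac{2\|S(h)^{-1}e_1\|}{n\phi_x(h)}\le\frac Ck\quad\text{a.co.}$$

Since $|w_i|\le C\|G^{-1}e_1\|$, we get $\Lambda_n\le C$ a.co. ∎

**Proof of Lemma 5.** The $2\times2$ matrix $S(t)$ is positive semidefinite with bounded trace, so it suffices to bound $\det S(h)$ from below. Let $X$ and $\tilde X$ be independent, with law $P_X$ conditioned on $B(x,t)$, and let $\omega(u)=P(u)K(d(x,u)/t)$. Then

$$\det S(t)=\frac1{2t^2}\,\mathbb E\big[\omega(X)\omega(\tilde X)(\beta(X)-\beta(\tilde X))^2\big].$$

For small $t$ we have $P\ge P(x)/2$ on the ball, and $\phi_x(ct)\le q\phi_x(t)$ with $q<1$.

In case (i), $\phi_x(st)/\phi_x(t)$ is bounded below for each fixed $s\in(0,1)$ and small $t$. So the event

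$$\frac{ct}2<d(x,X)\le\frac t2,\qquad d(x,\tilde X)\le\frac{C_1ct}{4C_2}$$

has probability bounded below. On this event, both values of $\omega$ are at least $P(x)K(1/2)/2>0$, and $|\beta(X)-\beta(\tilde X)|\ge C_1ct/4$ by (3.9). Thus $\det S(t)\ge C'$ for small $t$, and $h\to0$ a.co.

In case (ii), $\omega$ is bounded below on the whole ball. Hence $\det S(t)\ge C'(m_2-m_1^2)$, where $m_j=\mathbb E[(\beta(X)/t)^j]$. By (3.9), $(1-q)C_1^2c^2\le m_2\le C_2^2$. At $t=h$, condition (3.11) says that $m_1=o_{a.co.}(m_2h/r_n)$, which is $o_{a.co.}(1)$ by Lemma 2. Thus $\det S(h)\ge C'$ a.co. ∎
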